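# Sparse Estimation: The MMSE Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the minimum mean square error (MMSE) estimator for a sparse prior can be approximated in polynomial time when the data do come from the assumed model. Under the standard worst-case hardness of lattice problems, the answer is no. For a fixed, sufficiently sparse Bernoulli-uniform prior, we give a simple design on which, at inverse-polynomial noise, the MMSE is smaller than any prescribed inverse polynomial, while no efficient estimator does much better than returning zero. For the Bernoulli-Gaussian and similar priors, a constant error per coordinate is unavoidable at every sparsity level. Without the spike, no such gap can occur.

The method also applies to i.i.d. Gaussian designs. For $k$ nonzero entries among $p$, about $k$ measurements make the MMSE vanish, but efficient estimators need about $2k\log(p/k)/\log k$ when $k$ is a power of $p$. Under a subexponential form of the assumption, the $k\log p$ measurements used by $\ell_1$ minimization are necessary up to a factor of order $\log\log p$ when $k$ is polylogarithmic.

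**Keywords:** minimum mean square error, spike and slab prior, compressed sensing, computational lower bound, learning with errors

## 1 Introduction

We study the computational cost of Bayesian estimation in the linear regression model

$$z=Ax+\varepsilon, \tag{1.1}$$

with a known design $A\in\mathbb R^{n\times p}$ and noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$. The vector $x$ is independent of $A$ and $\varepsilon$. Its entries are i.i.d. with the spike and slab distribution

$$p_{\mathrm x}=(1-\rho)\,\delta+\rho\, g, \tag{1.2}$$

where $\delta$ is the point mass at zero and $g$ is a density. The Bernoulli-uniform prior of Pang and Shen [16] has $\rho=1-p_0$ and $g$ uniform on $[-U,-L]\cup[L,U]$. The risk of an estimator and the optimal risk are

$$R(\hat x)=\mathbb E\|\hat x(A,z)-x\|_2^2,\qquad \mathrm{MMSE}=\mathbb E\|\mathbb E(x\mid A,z)-x\|_2^2 .$$

When $A$ is random, these expectations include $A$.

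Pang and Shen approximate the posterior mean, for an arbitrary design, by applying the univariate MMSE estimator to one coordinate at a time. They prove that the iteration converges to a coordinatewise optimal point. This leaves open whether their algorithm, or any efficient algorithm, has risk comparable to the MMSE.

Gaps between efficient and optimal estimation have long been expected. For Gaussian designs the limiting MMSE is known [18], and slightly more than $\rho p$ precise measurements determine $x$ [21]. Message passing needs substantially more [14], and it is conjectured to be optimal in polynomial time [5]. The rigorous evidence concerns convex penalties [5], low-degree polynomials [1], or the geometry of the solution space [9]. It does not cover all algorithms. The design also matters, since spatially coupled matrices remove the gap [7, 14].

The known reductions that cover all algorithms treat other problems. NP-hardness results use a signal chosen together with the design [8]. So do the lower bounds derived from sparse PCA [13], and for prediction error the problem becomes tractable once the support is random [6]. The hardness of posterior sampling in [11] builds a one-way function into a dependent prior. The closest work is that of Gupte, Vafa and Vaikuntanathan [12], who reduce lattice problems to sparse regression. They use correlated designs built from a lattice, or isotropic Gaussian designs in a regime where the signal is not identifiable. To our knowledge, no reduction from a standard assumption was known for an identifiable signal drawn from (1.2).

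We give such reductions from learning with errors (LWE), which is as hard as worst-case lattice problems [19]. For a fixed prior and every noise level $\sigma=p^{-C}$, Theorem 3.1 gives

$$\mathrm{MMSE}\le\sigma^2p^K,\qquad R(\hat x)\ge c\,\mathbb E\|x\|_2^2\quad\text{for every efficient }\hat x . \tag{1.3}$$

The constants $c$ and $K$ do not depend on $C$, and $c\to1$ as $\rho\to0$. In particular, no polynomial approximation ratio is possible. Theorem 3.2 proves such gaps for i.i.d. Gaussian matrices.

The proof separates the uncertainty in $x$ into discrete choices and $d$ continuous unknowns. The first $d$ Gaussian measurements say little about the choices, however precise they are, because the continuous unknowns absorb them. The remaining measurements identify $x$, and they act on the choices through a Schur complement. We hide LWE samples in that Schur complement. No efficient estimator notices the change, but afterwards the low-order digits of those measurements carry almost no information.

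Replacing a random matrix by an indistinguishable one that loses information is a cryptographic technique [10, 15, 17]. Passing between Gaussian variables and their residues modulo a lattice is also established [2, 3, 20]. What we add is the treatment of the continuous slab, and the constructions that extract discrete choices from a prior with a single atom.

Section 2 introduces the designs and bounds the MMSE. Section 3 states the main theorems and works through three examples. Section 4 contains the proofs, and Section 5 concludes.

## 2 The MMSE under precise measurements

Logarithms are natural and $\|\cdot\|$ is the Euclidean or operator norm. We write $h$ for differential entropy and $\mathbb R^S$ for the vectors supported on $S$. A quantity is *negligible* if it is smaller than every inverse power of $p$ for large $p$.

### 2.1 The priors and the designs

**Assumption 1.** *The density $g$ is fixed and has a finite fourth moment and finite differential entropy.*

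Put

$$v=\int t^2g(t)\,dt,\qquad D=\tfrac12\log(2\pi ev)-h(g)\ge0 .$$

All our designs have $n\le p$ rows and the form

$$A=\begin{pmatrix}B\\ G\end{pmatrix}. \tag{2.1}$$

Here $G$ is an $N\times p$ matrix of i.i.d. $\mathcal N(0,1)$ entries. The matrix $B$ is either absent or block diagonal, with copies of a fixed matrix $B_0$ that has $b$ columns. We let $p$ run through multiples of $b$. For $S\subset\{1,\dots,p\}$, define

$$\mathcal K_S=\mathbb R^S\cap\ker B,\qquad d(S)=\dim\mathcal K_S .$$

Thus $d(S)$ counts the continuous unknowns on $S$ that $B$ leaves undetermined. When $B$ is absent, $d(S)=|S|$.

### 2.2 An upper bound on the MMSE

The next proposition is a finite-precision version of the usual dimension count (compare [21]).

**Proposition 2.1.** *Let $r\to\infty$ be an integer. Let $\mathcal F$ be a family of affine spaces of the form $a+\mathbb R^S$ with $d(S)\le N-r$, and suppose that $\log|\mathcal F|\le K_0r\log p$ for a constant $K_0$. Suppose that $x\in\bigcup\mathcal F$ except with negligible probability, and that $\mathbb E\|x\|^4=p^{O(1)}$. Then for $\sigma=p^{-C}$ and large $p$,*

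$$\mathrm{MMSE}\le\sigma^2p^{2K_0+6}.$$

*Proof.* Condition on $x$. For $F=a+\mathbb R^S\in\mathcal F$, let $x_F\in F$ minimize $\|B(x_F-x)\|$, and put

$$E_F=\operatorname{span}(x-x_F)+\mathcal K_S .$$

In an orthonormal basis of $E_F$, the restriction of $G$ is a Gaussian matrix with at most $N-r+1$ columns. The distance from each column to the span of the others is a $\chi$ variable with at least $r$ degrees of freedom. It is below $\theta=p^{-K_0-1}$ with probability at most $\theta^r$. Hence, except with probability $|\mathcal F|p\theta^r\le p^{1-r}$,

$$\|Gy\|\ge\theta\|y\|/\sqrt p\qquad\text{for all }F\in\mathcal F\text{ and }y\in E_F. \tag{2.2}$$

Also $\|G\|\le3\sqrt p$ and $\|\varepsilon\|\le2\sigma\sqrt p$, except with negligible probability.

Let $x'$ minimize $\|z-Ax'\|$ over $\bigcup\mathcal F$, say with $x'\in F$. On the events above, $\|A(x'-x)\|\le4\sigma\sqrt p$. Since $Bx_F$ is the projection of $Bx$ onto $BF$, we also have $\|B(x'-x_F)\|\le4\sigma\sqrt p$.

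The nonzero singular values of the column submatrices of $B$ are bounded below by a constant that depends only on $B_0$. So there is $x''\in x_F+\mathcal K_S$ with $\|x''-x'\|=O(\sigma\sqrt p)$. Now $x-x''\in E_F$ and $\|G(x-x'')\|=O(\sigma p)$. By (2.2),

$$\|x-x'\|=O(\sigma p^{K_0+5/2})$$

except with negligible probability.

The same bound holds for a conditionally independent posterior sample $\tilde x$ in place of $x$. We have $\mathrm{MMSE}=\frac12\mathbb E\|x-\tilde x\|^2$, and by the Cauchy–Schwarz inequality the exceptional events contribute a negligible amount. □

### 2.3 Priors without a spike

The gap (1.3) cannot occur when $\rho=1$.

**Proposition 2.2.** *Let $\rho=1$, and let $g$ be centered and satisfy Assumption 1. For every design and noise level, the risk $R_{\rm lin}$ of the linear MMSE estimator satisfies*

$$R_{\rm lin}\log\frac{R_{\rm lin}}{\mathrm{MMSE}}\le2Dvp .$$

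*In particular, $\mathrm{MMSE}=o(p)$ implies $R_{\rm lin}=o(p)$.*

*Proof.* Fix $A$. The linear estimator has error covariance $\Sigma=(I/v+A^{\rm T}A/\sigma^2)^{-1}$. Let $s_j$ be its eigenvalues, and let $\mu_j$ be the mean square errors of the posterior mean along the corresponding eigenvectors. Then $\mu_j\le s_j\le v$.

Gaussian distributions maximize entropy for a given covariance. Hence $I(x;z)\le\frac12\sum_j\log(v/s_j)$, and

$$\tfrac12\sum_j\log(2\pi e\mu_j)\ge h(x\mid z)=p\,h(g)-I(x;z)\ge\tfrac12\sum_j\log(2\pi es_j)-pD .$$

Each term $\log(s_j/\mu_j)$ is nonnegative, so $\sum_js_j\log(s_j/\mu_j)\le2Dvp$. The log-sum inequality, applied over $j$ and over $A$ if it is random, completes the proof. □

## 3 Inapproximability of the MMSE estimator

### 3.1 The lattice assumption and the main theorems

An estimator is *efficient* if it is computed from the input $(A,z)$ by randomized circuits of size $p^{O(1)}$. This includes every polynomial-time algorithm. Real numbers are carried to polynomially many digits. As is usual in reductions with Gaussian variables, we suppress the negligible effect of this rounding.

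**Assumption 2** (LWE in dimension $\lambda=\lambda(p)$)**.** *For every constant $C>0$ there is an integer $q=p^{O(1)}$ with the following property. Let $s,c_1,\dots,c_p$ be uniform in $\mathbb Z_q^\lambda$, and let $e_j\sim\mathcal N(0,\alpha^2)$ with $\alpha=p^{-C}$, all independent. Circuits of size $p^{O(1)}$ have negligible advantage in distinguishing*

$$\big(c_j,\ \langle s,c_j\rangle/q+e_j\bmod1\big)_{j\le p}$$

*from the same sequence with independent uniform second components.*

Suppose that $\lambda$ is a fixed positive power of $p$. By Regev's theorem [19], Assumption 2 then holds if the shortest vector problem GapSVP is hard to approximate, in the worst case and within every polynomial factor, for polynomial-size quantum circuits. For $\lambda=\lceil\log^3p\rceil$, it is a stronger, subexponential form of LWE.

**Theorem 3.1.** *Let Assumption 1 hold, and let Assumption 2 hold with $\lambda=\lceil\sqrt p\rceil$. Fix $\rho\in(0,1)$, and suppose that one of the following conditions holds:*

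*(a) $\rho\,\big(\log(2e/\rho)+4D\big)<4(1-\rho)\log2$;*

*(b) $g$ has bounded variation and is bounded below by a positive constant near zero.*

*Then there are designs of the form (2.1) and constants $c,K>0$ such that, for every noise level $\sigma=p^{-C}$ with $C>0$, every efficient estimator $\hat x$ and all large $p$,*

$$\mathrm{MMSE}\le\sigma^2p^K,\qquad R(\hat x)\ge c\,\mathbb E\|x\|^2. \tag{3.1}$$

*Moreover, for every $\eta>0$ one can take $c=1-\eta$ whenever $\rho\le\rho_0(g,\eta)$.*

The zero estimator has risk $\mathbb E\|x\|^2$, so $c$ cannot exceed one. For the second theorem, define

$$\Phi(\beta)=\frac1v\,\sup_{T>0}\Big\{\int\min(t^2,T)\,g(t)\,dt-\beta T\Big\}.$$

Taking $T$ small shows that $\Phi(\beta)>0$ for $\beta<1$. Taking $T$ large shows that $\Phi(\beta)\to1$ as $\beta\to0$.

**Theorem 3.2.** *Let Assumption 1 hold, and let $A$ have i.i.d. $\mathcal N(0,1)$ entries.*

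1. *Let $k=\rho p\le p^{2/3}$, and let Assumption 2 hold for some $\lambda=o(k/\log p)$. Suppose that, for constants $\eta,\beta\in(0,1)$,*
$$(1+\eta)k\le n\le\beta\,\frac{2k\log(p/k)}{\log(k\log^4p)} . \tag{3.2}$$
*Then (3.1) holds with $K=K(\eta)$ and any $c<\Phi(\beta)$.*

2. *Replace $\delta$ in (1.2) by a fixed finitely supported distribution with at least two atoms. Let Assumption 2 hold with $\lambda=\lceil\sqrt p\rceil$. For every sufficiently small fixed $\rho>0$, there is a sequence $n=(\rho+o(1))p$ for which (3.1) holds with some $c,K>0$.*

The proofs are given in Section 4.

### 3.2 Examples

**Example 1. The Bernoulli-uniform prior.** Take $p_0=0.8$, $L=3$ and $U=6$, as in Table 1 of [16]. Then $v=21$, $h(g)=\log6$ and $D<1.15$. The left side of condition (a) is below $1.59$, and the right side exceeds $2.21$.

The design measures the sums $x_1+x_2,\ x_3+x_4,\dots$ together with $(0.02+o(1))p$ Gaussian combinations. For large $C$, the posterior mean is almost exact. Yet the coordinate minimization algorithm of [16] has risk of order $p$ after any polynomial number of sweeps from any efficient initialization. So does every efficient solver for the SCAD or MCP models.

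**Example 2. The Bernoulli-Gaussian prior.** Condition (b) holds for the Gaussian slab, the Laplace slab and the uniform slab with $L=0$. For these families, Theorem 3.1 and Proposition 2.2 give a complete answer. A gap of the form (3.1) exists exactly when $0<p_0<1$.

**Example 3. Gaussian measurements of a sparse vector.** Let $k=p^a$. Letting $\eta\to0$ and $\beta\to1$ in (3.2), we obtain a gap for every fixed ratio

$$1<\frac nk<\frac{2(1-a)}a .$$

This range is nonempty for every $a<2/3$, and it is unbounded as $a\to0$. Hence no constant oversampling ratio suffices for efficient recovery at all polynomial sparsities.

Now let $k=\log^5p$, with the subexponential form of Assumption 2. The MMSE is small from $(1+\eta)k$ measurements onward, whereas efficient recovery needs $\Omega(k\log p/\log\log p)$ measurements. Since $\ell_1$ minimization succeeds with $O(k\log p)$ measurements [4], this is sharp up to the factor $\log\log p$.

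## 4 Proofs of Theorems 3.1 and 3.2

The lower bounds use side information about $x$ that leaves only independent discrete choices and a continuous part undetermined. Section 4.1 bounds the risk of efficient estimators in terms of such side information. Section 4.2 estimates the one term in that bound that involves the slab. Section 4.3 constructs the side information for each prior.

### 4.1 A lower bound for efficient estimators

**Definition 1.** Let $\Gamma$ be a possibly randomized function of $x$, and let $m\ge2$. We say that $\Gamma$ *splits $x$ into $m$-ary choices* if

$$x=x^0+\sum_{i\in\mathcal I}t_i\,e_{i,J_i}+Vw, \tag{4.1}$$

and the following conditions hold.

1. $\Gamma$ determines $Bx$, the vector $x^0$, the set $\mathcal I$, the numbers $t_i$, the vectors $e_{i,j}$ for $1\le j\le m$, and the matrix $V\in\mathbb R^{p\times d}$.
2. The vectors $e_{i,j}$ and the columns of $V$ together form an orthonormal system, and $|t_i|\ge(\log p)^{-1/2}$.
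3. Given $\Gamma$, the $J_i$ are uniform on $\{1,\dots,m\}$, the vector $w$ has a density on $\mathbb R^d$, and all of these are independent.

The case $d=0$ is allowed. Let $G_1$ consist of the first $d$ rows of $G$, and let $G_2$ consist of the other $(N-d)_+$ rows. If $d>N$, complete $G_1$ with Gaussian rows that are not shown to the estimator. Put $J=(J_i)$ and

$$\Delta=I(J;G_1x\mid\Gamma,G_1).$$

We write $\mathrm{kl}(\beta,\beta')$ for the relative entropy between Bernoulli distributions. We will use

$$\mathrm{kl}(\beta,1/m)\ge\beta\log m-\log2,\qquad \mathrm{kl}(1,1/m)=\log m. \tag{4.2}$$

**Lemma 4.1.** *Suppose that $\Gamma$ splits $x$, that $\mathbb E\|x\|^2=O(k)$ and that $0<\mathbb E|\mathcal I|^2=O(k^2)$, where $1\le k\le p$. Let Assumption 2 hold, and let $\sigma=p^{-C}$. For every efficient $\hat x$ and every constant $T>0$, there is $\bar\beta\in[0,1]$ such that*

$$R(\hat x)\ge\mathbb E\sum_{i\in\mathcal I}\min(t_i^2,T)-T\bar\beta\,\mathbb E|\mathcal I|-o(k), \tag{4.3}$$

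$$\mathbb E|\mathcal I|\cdot\mathrm{kl}(\bar\beta,1/m)\le\Delta+\mathbb E(N-d)_+\,\log\big(3\sqrt k\log^2p\big)+O(\lambda\log p). \tag{4.4}$$

The important feature is that the first two terms on the right of (4.4) do not depend on $\sigma$.

*Proof.* **Step 1: a bounded loss.** Let $f_i$ be the projection of the vector $(\langle\hat x-x^0,e_{i,j}\rangle/t_i)_{j\le m}$ onto the probability simplex. Let $\mathbf 1_j$ denote the $j$th vertex of the simplex. By orthonormality and (4.1),

$$\|\hat x-x\|^2\ge Q:=\sum_{i\in\mathcal I}\min(t_i^2,T)\,\|f_i-\mathbf 1_{J_i}\|^2 .$$

Also $0\le Q\le2T|\mathcal I|\le2Tp$. It suffices to bound $\mathbb EQ$ from below.

**Step 2: generating the design from residues.** Put $\gamma=1/\log p$. Given a matrix $\Theta\in(\mathbb R/\mathbb Z)^{p\times p}$, consider the following experiment.

Draw $(x,\Gamma)$ and $G_1$ independently of $\Theta$. Complete the orthonormal system of Definition 1 to a basis, using only $\Gamma$. On each basis vector other than the $e_{i,j}$, let $G_2$ take an independent standard Gaussian value. This determines $G_2V$. Define

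$$P=G_2V(G_1V)^{-1},\qquad\widetilde G=G_2-PG_1,$$

with $PG_1=0$ when $d=0$. The matrix $P$ is already determined, and $\widetilde GV=0$.

Assign a distinct column of $\Theta$ to each pair $(i,j)$, and let $\Theta_{i,j}$ be its first $(N-d)_+$ entries. Draw $G_2e_{i,j}$ from $\mathcal N(0,I)$ conditioned on

$$t_i\,\widetilde Ge_{i,j}/\gamma\equiv\Theta_{i,j}\pmod1 . \tag{4.5}$$

Each entry is a one-dimensional discrete Gaussian and can be sampled efficiently. Finally, form $z$ by (1.1), run the estimator and compute $Q$. The design generated in this way depends on $x$ only through $\Gamma$.

In the true model, given the earlier draws, the entries on the left of (4.5) are independent Gaussians of variance $t_i^2/\gamma^2\ge\log p$. By Poisson summation, the density of each entry modulo 1 differs from one by at most

$$2\sum_{l\ge1}p^{-2\pi^2l^2}\le p^{-10}.$$

There are at most $p^2$ entries. So for uniform $\Theta$, the experiment is within total variation $p^{-8}$ of the true model.

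**Step 3: changing the residues.** Apply Assumption 2 with $\alpha=\sigma p^{-3}$. Replace the uniform $\Theta$ by the matrix with columns

$$Mc_j/q+E_j\bmod1,\qquad j=1,\dots,p. \tag{4.6}$$

Here $M\in\mathbb Z_q^{p\times\lambda}$ and $c_j\in\mathbb Z_q^\lambda$ are uniform, $E_j\sim\mathcal N(0,\alpha^2I)$, and all are independent. Each row of (4.6) is an LWE instance with its own secret. Replacing the rows one at a time shows that this matrix is indistinguishable from a uniform one.

The draws in Step 2 that do not depend on $\Theta$ can be hardwired into a circuit, and the rest of the experiment is efficient. A circuit can therefore accept with probability $Q/(2Tp)$. It follows that the replacement changes $\mathbb EQ$ by a negligible amount.

In the true model, $\|x\|^2\le k\sqrt{\log p}$ and $\|Gx\|_\infty\le2\|x\|\sqrt{\log p}$ with probability $1-o(1)$. Hence

$$\|G_2x\|_\infty\le\tfrac12\sqrt k\log p\qquad\text{with probability }1-o(1). \tag{4.7}$$

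The circuit can test this event, so (4.7) also holds after the replacement. From now on we work with (4.6).

**Step 4: the information that remains.** Write $c_{i,j}$ and $E_{i,j}$ for the variables assigned to $(i,j)$. Keep only the first $(N-d)_+$ rows of $M$ and of $E_{i,j}$. Put

$$y=G_1x,\qquad u=\sum_ic_{i,J_i}\bmod q,\qquad\xi=\sum_iE_{i,J_i}.$$

Since $\widetilde GV=0$, equation (4.1) gives $G_2x=Py+\widetilde Gx^0+\sum_it_i\widetilde Ge_{i,J_i}$. By (4.5) and (4.6),

$$G_2x/\gamma-\xi\equiv(Py+\widetilde Gx^0)/\gamma+Mu/q\pmod1 . \tag{4.8}$$

Let $\Omega$ collect $G_1$, $G_2$ and all the variables in (4.6). Given $\Gamma$, it is independent of $(J,w)$. Write

$$G_2x/\gamma-\xi=\nu+\varphi,$$

where $\nu$ is an integer vector and $\varphi$ has entries in $[0,1)$. By (4.8), $\varphi$ is a function of $(\Gamma,\Omega,y,u)$.

Set $\bar\nu=\nu$ if $\|\nu\|_\infty\le\sqrt k\log^2p$, and $\bar\nu=0$ otherwise. The $E_j$ are independent of $(\Gamma,J)$, so $\mathbb E\|\xi\|\le p\alpha=\sigma p^{-2}$. Together with (4.7), this gives $\bar\nu=\nu$ with probability $1-o(1)$.

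We make two more changes to the last block $G_2x+\varepsilon_2$ of the observation.

* Replace it by $G_2x-\gamma\xi+\varepsilon_2$. This costs at most $\gamma\,\mathbb E\|\xi\|/\sigma\le p^{-2}$ in total variation, so it changes $\mathbb EQ$ by at most $2T/p$.
* Replace that by $\gamma(\bar\nu+\varphi)+\varepsilon_2$. This changes $\mathbb EQ$ by at most $2T\,\mathbb E[\,|\mathcal I|\,\mathbb I_{\bar\nu\ne\nu}]$, which is $o(k)$ by the Cauchy–Schwarz inequality.

After these changes, the input of the estimator is a function of independent noise and of

$$W=(\Gamma,\Omega,y,u,\bar\nu).$$

We have $I(J;\Omega,y\mid\Gamma)=\Delta$. The variable $u$ takes at most $q^\lambda$ values, and each entry of $\bar\nu$ takes at most $3\sqrt k\log^2p$ values. Therefore $I(J;W\mid\Gamma)$ is at most the right side of (4.4).

**Step 5: Fano's inequality.** Let $\pi_i$ be the posterior distribution of $J_i$ given $W$. Then

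$$\mathbb E\big(\|f_i-\mathbf 1_{J_i}\|^2\mid W\big)\ge1-\|\pi_i\|^2\ge1-\max_j\pi_i(j).$$

Let $\beta_i=\mathbb E(\max_j\pi_i(j)\mid\Gamma)$ and $\bar\beta=\mathbb E\sum_i\beta_i/\mathbb E|\mathcal I|$. Summing the last inequality with weights $\min(t_i^2,T)\le T$ gives (4.3).

For each value of $\Gamma$, the number $\beta_i$ is the success probability of the best guess of $J_i$. By data processing, $\mathrm{kl}(\beta_i,1/m)$ is at most the information between $J_i$ and $W$. Since the $J_i$ are independent given $\Gamma$, summing and averaging yields

$$\mathbb E\sum_i\mathrm{kl}(\beta_i,1/m)\le I(J;W\mid\Gamma).$$

Convexity of $\mathrm{kl}(\cdot,1/m)$ now gives (4.4). □

### 4.2 The information in the first $d$ measurements

**Lemma 4.2.** *Suppose that $\Gamma$ splits $x$. Let $\bar d=\mathbb Ed>0$ and $\tau=\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid\Gamma)$. Then*

$$\Delta\le\frac{\bar d}2\log\frac{2\pi e^2\tau}{\bar d}-h(w\mid\Gamma)+O(\log p).$$

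*Proof.* Fix a value of $\Gamma$ with $d\ge1$, and let $\tau_\Gamma=\operatorname{tr}\operatorname{Cov}(x\mid\Gamma)$. The variance of each entry of $y=G_1x$ given $G_1$ has mean $\tau_\Gamma$. The Gaussian entropy bound and Jensen's inequality give

$$h(y\mid G_1)\le\tfrac d2\log(2\pi e\tau_\Gamma).$$

Given $J$ as well, $y$ is a translate of $G_1Vw$. Thus

$$h(y\mid G_1,J)=h(w)+\mathbb E\log|\det G_1V| .$$

The matrix $G_1V$ is a standard $d\times d$ Gaussian matrix. Its squared determinant is a product of variables $\chi_1^2,\dots,\chi_d^2$. We have $\mathbb E\log\chi_1^2>-2$, and $\mathbb E\log\chi_l^2\ge\log(l-1)$ for $l\ge2$. Therefore

$$\mathbb E\log|\det G_1V|\ge\tfrac12\log\big((d-1)!\big)-1\ge\tfrac d2\log(d/e)-O(\log p).$$

Subtract the two entropies and average over $\Gamma$. The claim follows because $d\log(\tau/d)$ is jointly concave in $(d,\tau)$. □

### 4.3 Proofs of the main theorems

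*Proof of Theorem 3.2(1).* Apply Proposition 2.1 with $r=\lfloor\eta k/2\rfloor$ and with the spaces $\mathbb R^S$ for $|S|\le(1+\eta/2)k$. Then $K_0=O(1/\eta)$. Since $k/\log p\to\infty$, Chernoff's inequality shows that larger supports have negligible probability. This proves the bound on the MMSE.

Partition the coordinates into blocks of size $m=\lfloor p/(k\log p)\rfloor$, with a remainder of fewer than $m$ coordinates. Call a block *single* if it has exactly one nonzero entry $t$, and $|t|\ge(\log p)^{-1/2}$. Let $\Gamma$ reveal everything except the position of that entry in each single block.

This splits $x$ with $d=0$, so $\Delta=0$. Since $m\rho\to0$,

$$\mathbb E|\mathcal I|=(1-o(1))k,\qquad\mathbb E\sum_i\min(t_i^2,T)=(1-o(1))\,k\int\min(t^2,T)g(t)\,dt .$$

Also $\log m=(1-o(1))\log(p/k)$. By (3.2), the right side of (4.4) is at most $(\beta+o(1))k\log m$. By (4.2), $\bar\beta\le\beta+o(1)$. Substitute this into (4.3), use $\mathbb E\|x\|^2=vk$, and choose $T$ close to optimal in the definition of $\Phi$. □

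The remaining statements concern fixed priors and share one step. Let $S$ be the set of coordinates drawn from $g$. For a small constant $\kappa>0$, take

$$r=\lfloor\kappa p/\log p\rfloor,\qquad N=\lceil\mathbb E\,d(S)\rceil+2r. \tag{4.9}$$

The variable $d(S)$ is a sum of independent bounded contributions, one from each block. By Hoeffding's inequality, $d(S)\le N-r$ except with negligible probability. There are $e^{O(p)}$ ways to choose $S$ and assign atoms to its complement. Proposition 2.1 therefore applies with $K_0=O(1/\kappa)$, which gives the first half of (3.1).

Each splitting below has $d=d(S)$, so $\mathbb E(N-d)_+\le2r+O(\sqrt p)$. In each, $\mathbb E|\mathcal I|/p$ has a positive limit. Lemma 4.1 with $k=p$ then gives, for large $p$,

$$\mathrm{kl}(\bar\beta,1/m)\le\frac{\Delta+2\kappa p}{\mathbb E|\mathcal I|}. \tag{4.10}$$

It is now enough to verify that

$$\limsup_{p\to\infty}\ \Delta/\mathbb E|\mathcal I|<\log m. \tag{4.11}$$

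Indeed, for small $\kappa$, (4.10) and (4.11) imply $\bar\beta\le\beta$ for a constant $\beta<1$. In each splitting the $t_i$ have a limiting distribution with no atom at zero. For small $T$, the first term in (4.3) is therefore at least $\frac{1+\beta}2T\,\mathbb E|\mathcal I|$. This gives $R(\hat x)=\Omega(p)$, with a constant that does not depend on $C$.

*Proof of Theorem 3.1 under (a), and of its last assertion.* Take $b=m$ and $B_0=(1,\dots,1)$. Define single blocks as before, and call a block *crowded* if it has $\ell\ge2$ nonzero entries. Let $\Gamma$ reveal the type and the sum of every block, the supports of the crowded blocks, and the contents of the blocks that are neither single nor crowded.

The positions in the single blocks are independent and uniform. Each crowded block contributes $\ell-1$ coordinates to $w$, which describe its zero-sum component. Thus $\Gamma$ splits $x$, with $d=d(S)$. Put

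$$s_m=m\rho(1-\rho)^{m-1},\qquad d_m=m\rho-1+(1-\rho)^m .$$

Then $\mathbb E|\mathcal I|=(s_m-o(1))p/m$ and $\bar d=d_mp/m$.

In a crowded block, the sum divided by $\sqrt\ell$ has variance at most $v$. The entropy of the zero-sum component given the sum is therefore at least

$$\ell\,h(g)-\tfrac12\log(2\pi ev)\ge(\ell-1)\big(\tfrac12\log(2\pi ev)-2D\big).$$

Also $\tau\le\rho vp$. Lemma 4.2 gives

$$\limsup_{p\to\infty}\frac{\Delta}{\mathbb E|\mathcal I|}\le\iota_m:=\frac{d_m}{s_m}\Big(\frac12\log\frac{em\rho}{d_m}+2D\Big).$$

For $m=2$ we have $d_2=\rho^2$ and $s_2=2\rho(1-\rho)$. The inequality $\iota_2<\log2$ is then exactly condition (a), which proves (4.11).

For the last assertion, fix $m$ so large that $\Phi(1/\log m)>1-\eta/2$. As $\rho\to0$, we have $\iota_m=O(\rho\log(1/\rho))\to0$. For small $\rho$, and then small $\kappa$, (4.2) and (4.10) give $\bar\beta\le1/\log m$. By (4.3) with a suitable $T$,

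$$R(\hat x)\ge(1-\rho)^{m-1}(1-\eta/2)\,\rho vp$$

for large $p$. This is at least $(1-\eta)\mathbb E\|x\|^2$ when $\rho$ is small. □

*Proof of Theorem 3.1 under (b).* Let $\Lambda$ be the total variation of $g$. Then $g\le\Lambda$ and $\|g-g(\cdot-t)\|_1\le\Lambda|t|$. Let $g\ge g_0>0$ near zero. Take a large constant $b$, and let $B_0$ be the $(b-1)\times b$ matrix of consecutive differences. Its kernel is spanned by the all-ones vector $\mathbf 1$. Thus $d(S)$ counts the *full* blocks, which have no zero entry and occur with probability $\rho^b$.

We obtain binary choices from blocks with exactly one zero. On the hyperplane $y_j=0$, such blocks have density

$$f(y)=(1-\rho)\rho^{b-1}\prod_{i\ne j}g(y_i).$$

Put $a=1/(8b\Lambda)$. Let $Y$ be the set of these blocks for which some $l\ne j$ satisfies $|y_l|\le a$, while $|y_i|>a$ and $|y_i-y_l|>a$ for all $i\ne j,l$. The map

$$y\mapsto y^*=y-y_l\mathbf 1$$

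is an involution of $Y$. It preserves Lebesgue measure on the union of the coordinate hyperplanes, and $B_0y^*=B_0y$.

*Mark* a block $y\in Y$ with probability $\min\{1,f(y^*)/f(y)\}$. Marked blocks have density $\min\{f(y),f(y^*)\}$. So, given the unordered pair $\{y,y^*\}$, its two members are equally likely.

For $|t|\le a$,

$$\int_{|s|>a,\ |s-t|>a}\min\{g(s),g(s-t)\}\,ds\ge1-4a\Lambda=1-\frac1{2b}.$$

Sum over the ordered pairs $(j,l)$ and integrate over $t=y_l$. For large $b$, the probability that a block is marked is at least

$$b(b-1)(1-\rho)\rho^{b-1}\cdot2ag_0\Big(1-\frac1{2b}\Big)^{b-2}\ge\frac{(b-1)(1-\rho)g_0}{8\Lambda\rho}\,\rho^b .$$

Write this probability as $R_b\rho^b$. Then $R_b$ grows at least linearly in $b$.

Let $\Gamma$ reveal the type of each block, the pair $\{y,y^*\}$ for marked blocks, the differences $B_0y$ for full blocks, and the contents of all other blocks. For a marked block, put $t_i=\|y-y^*\|/\sqrt2$. If $t_i<(\log p)^{-1/2}$, reveal that block too. Otherwise, order the pair lexicographically and choose orthonormal $e_{i,1},e_{i,2}$ in the block so that $t_i(e_{i,1}-e_{i,2})$ is the difference of its members. Each full block contributes the coordinate $\langle y,\mathbf 1\rangle/\sqrt b$ to $w$. This splits $x$ with $m=2$.

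It remains to bound the entropy of such a coordinate. Let $\psi$ be its conditional density given $B_0y$. Shifting the product density $g^{\otimes b}$ by $s\mathbf 1/\sqrt b$ changes it by at most $\sqrt b\Lambda s$ in $L^1$. Hence, for $s>0$,

$$\mathbb E\|\psi-\psi(\cdot+s)\|_1\le\sqrt b\,\Lambda s .$$

For every $t$ we have $\|\psi-\psi(\cdot+s)\|_1\ge\int_t^{t+s}\psi$. Divide by $s$, let $s\to0$ and apply Fatou's lemma to get $\mathbb E\|\psi\|_\infty\le\sqrt b\Lambda$. By Jensen's inequality,

$$h(w\mid\Gamma)\ge-\bar d\log(\sqrt b\,\Lambda).$$

For large $b$ we have $\|y-y^*\|\le a\sqrt b\le1$. A marked block thus contributes at most $1$ to $\tau$, and a full block contributes at most $v$ on average. So $\tau\le(R_b+v)\bar d$, and Lemma 4.2 gives

$$\limsup_{p\to\infty}\frac{\Delta}{\mathbb E|\mathcal I|}\le\frac{\log\big(2\pi e^2\,b\,\Lambda^2(R_b+v)\big)}{2R_b}.$$

The right side tends to zero as $b\to\infty$. Hence (4.11) holds for a large fixed $b$. □

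*Proof of Theorem 3.2(2).* Take $B$ absent, so that (4.9) gives $n=(\rho+o(1))p$. Let $a\ne a'$ be two atoms, and group the coordinates in pairs. Let $\Gamma$ reveal everything except the values of the coordinates drawn from $g$ and the order within each pair whose values are $\{a,a'\}$.

This splits $x$ with $m=2$, $t_i=a'-a$ and $w=x_S$. As $\rho\to0$, the limit of $\mathbb E|\mathcal I|/p$ stays bounded below and $\tau/p$ stays bounded. Also $\bar d=\rho p$ and $h(w\mid\Gamma)=\rho p\,h(g)$. Lemma 4.2 gives $\limsup\Delta/p=O(\rho\log(1/\rho))$, which proves (4.11) for small $\rho$. □

## 5 Conclusion

Under a standard lattice assumption, the MMSE estimator for a sparse prior admits no general efficient approximation. This holds even when the prior is i.i.d. and known, the data follow the model, and the posterior mean is almost exact. A guarantee that an efficient method such as coordinatewise MMSE estimation comes close to the Bayes risk must therefore restrict the design or the noise level. Assuming an i.i.d. Gaussian design is not enough.

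Three questions remain open. First, our results use inverse-polynomial noise, and they do not prove the conjectured optimality of message passing at fixed noise. Second, for a fixed prior with a single atom our designs contain the block rows $B$, and we do not know whether these can be removed. Third, for Bernoulli-uniform priors with $L>0$ our argument needs enough sparsity, and the dense case is not settled.
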